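# Differential Relations among the Dagum and Generalized Cauchy Spectral Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the shape parameter $\lambda$ of the Dagum covariance function is an integer, its isotropic spectral density is a finite combination of generalized Cauchy spectral densities. We ask for which other $\lambda$ a reduction exists, if any polynomial differential equation is allowed.

For irrational exponents $\delta\in(0,2)$, we determine exactly which finite families of Dagum and generalized Cauchy spectral densities, in arbitrary dimensions and with arbitrary scales, are differentially dependent. For such $\delta$, the Dagum density satisfies no algebraic differential equation over $\mathbb C(z)$. It satisfies one with generalized Cauchy densities and their derivatives among the coefficients if and only if $\lambda\in\mathbb Z+(2/\delta)\mathbb Z$.

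For $\delta=2m/n<2$ with $m,n$ coprime, the least order of an algebraic differential equation for the Dagum density lies between $2m$ and $2m+n$. It equals $2m$ for integer $\lambda$ and $2m+n$ for irrational $\lambda$.

*Keywords:* Hankel transforms; Mellin transforms; Stokes phenomenon; differential transcendence.

## 1. Introduction

Since the work of Schoenberg [14], isotropic covariance functions have been studied through their spectral measures. The generalized Cauchy family [3] and the Dagum family [12] are of particular interest, because each has separate parameters for the fractal dimension and the Hurst effect. Conditions for the validity of the Dagum model in every dimension were given in [1].

Both families are elementary, but their spectral densities are much less accessible. Lim and Teo [7] represented the generalized Cauchy density as a Bessel integral, and remarked, without proof, that no explicit formula of the Bessel type can be found when the exponent $\delta$ is less than $2$. Faouzi, Porcu, Kondrashuk and Malyarenko [2] obtained the analogous integral for the Dagum density, together with an expression in Fox–Wright functions. Their starting point was an observation of [6]: for integer $\lambda$, the Dagum density is a finite linear combination of generalized Cauchy densities.

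It is natural to ask whether this reduction is an accident of the integer case. For other $\lambda$, can the Dagum density be recovered from generalized Cauchy densities and classical special functions, perhaps by changing the parameters or the dimension, or by solving a nonlinear differential equation? We answer this for every irrational $\delta\in(0,2)$. Classical special functions alone never suffice. Generalized Cauchy densities suffice exactly when $\lambda$ belongs to the countable dense set $\mathbb Z+(2/\delta)\mathbb Z$. Both facts follow from a classification of the differentially dependent families of such densities.

The proofs use the exponentially small jumps between different sums of the divergent high frequency expansion. That such jumps solve the linearized equation is a principle of Écalle's resurgence theory; see [10]. For formal power series, it is shown in [11, Section 3.1] that the number of distinct exponential rates is at most the order of any algebraic differential equation. Our Theorem 2(i) and the lower bound in Theorem 3 are instances of that idea, proved here for series with real exponents. Counting rates cannot compare a Dagum model with a Cauchy model of the same exponent and scale, because their rates coincide. The new step is to separate the jumps by their phases and then by the poles of their Mellin transforms. For rational $\delta$ we also use the Galois theory of hypergeometric equations, developed in [4, 9].

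Section 2 collects background material. Section 3 states the results in three parts: the classification, its consequences for the Dagum density, and the rational case. Section 4 contains a short discussion. All proofs of the theorems are in the Appendix.

## 2. Background Material

### 2.1. Isotropic Spectral Densities

The isotropic spectral density of a radial function $\phi$ in $\mathbb R^d$ is the function $\widehat\phi$ on $(0,\infty)$ such that
$$\phi(\|\mathbf r\|)=\int_{\mathbb R^d}e^{i\mathbf r\cdot\mathbf z}\,\widehat\phi(\|\mathbf z\|)\,d\mathbf z .$$
For a *scale* $c>0$, the density of $\phi(\cdot/c)$ is $c^d\widehat\phi(cz)$.

### 2.2. The Dagum and Generalized Cauchy Families

Throughout, $\delta\in(0,2)$ and $\lambda>0$. We write
$$\mathcal D_{\delta,\lambda}(r)=1-\Big(\frac{r^\delta}{1+r^\delta}\Big)^{\lambda},\qquad \mathcal C_{\delta,\lambda}(r)=(1+r^\delta)^{-\lambda}.$$
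In [2] the Cauchy power is written $\lambda/\delta$. The function $\mathcal C_{\delta,\lambda}$ is a covariance in every dimension [3], and so is $\mathcal D_{\delta,\lambda}$ when $\delta\lambda\le2$ [1, Theorem 9(i)]. Positivity plays no role below, so we allow all $\lambda>0$ and keep the name spectral density.

Let $k_d(w)=w^{d/2+1}K_{d/2-1}(w)$, where $K$ is the modified Bessel function. For $\phi$ in either family,
$$\widehat\phi(z)=-\frac{z^{-d}}{2^{d/2-1}\pi^{d/2+1}}\int_0^\infty k_d(zt)\,\operatorname{Im}\phi(it)\,\frac{dt}{t}.\tag{1}$$
This is the formula of [2, 7], and it holds for all $d\ge1$ and $\lambda>0$. Indeed, Cauchy's formula in the right half-plane gives $\phi(r)=-\frac2\pi\int_0^\infty t\,(r^2+t^2)^{-1}\operatorname{Im}\phi(it)\,dt$. The density of $(r^2+t^2)^{-1}$ is $(2\pi)^{-d/2}(t/z)^{d/2-1}K_{d/2-1}(tz)$, and Fubini's theorem applies because $\int_0^\infty|\operatorname{Im}\phi(it)|\,dt/t<\infty$. In particular, $\widehat\phi$ is analytic on $(0,\infty)$.

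### 2.3. Differential Dependence

Analytic functions $F_1,\dots,F_N$ are *differentially dependent* if a nonzero polynomial with coefficients in $\mathbb C[z]$ vanishes identically when evaluated at finitely many of the derivatives $F_\nu^{(j)}$, $j\ge0$.

A function is *differentially algebraic over* a differential field $\mathcal F$ if it satisfies a nontrivial polynomial differential equation with coefficients in $\mathcal F$. This notion is transitive [5, Chapter II]. When $\mathcal F=\mathbb C(z)$, we omit the field and denote the least order of such an equation by $\operatorname{ord}F$. It equals the transcendence degree of $\mathbb C(z)(F,F',F'',\dots)$ over $\mathbb C(z)$.

Elementary, Bessel, generalized hypergeometric and Meijer $G$-functions are differentially algebraic in their argument. The class is closed under arithmetic operations, composition, inversion, differentiation and taking antiderivatives [13].

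## 3. Theoretical Results

### 3.1. Relations among Spectral Densities with Irrational Exponents

A *model* consists of one of the two families, parameters $\delta$ and $\lambda$, a dimension $d$ and a scale $c$. We call two models *contiguous* if all of the following hold:

1. they have the same $\delta$ and the same scale;
2. their dimensions have the same parity;
3. their parameters $\lambda$ differ by an integer;
4. if one is Dagum and the other is Cauchy, then $\lambda\in\mathbb Z+(2/\delta)\mathbb Z$.

**Theorem 1.** *Let $F_1,\dots,F_N$ be the spectral densities of models whose exponents $\delta_1,\dots,\delta_N\in(0,2)$ are irrational. They are differentially dependent if and only if two of the models are contiguous. If models $\mu$ and $\nu$ are contiguous, then*
$$L_1F_\mu=L_2F_\nu\tag{2}$$
*for some nonzero linear differential operators $L_1,L_2$ with coefficients in $\mathbb C(z)$.*

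Thus a relation among any number of these densities, however nonlinear, forces a linear relation between two of them.

### 3.2. The Dagum Spectral Density in Terms of Generalized Cauchy Densities

Let $\mathcal F_{\mathcal C}$ be the field generated over $\mathbb C(z)$ by all generalized Cauchy spectral densities and their derivatives. All exponents in $(0,2)$, shape parameters, dimensions and scales are included.

**Theorem 2.** *Let $\delta\in(0,2)$ be irrational, $\lambda>0$ and $d\ge1$.*

*(i) The density $\widehat{\mathcal D}_{\delta,\lambda}$ is not differentially algebraic.*

*(ii) It is differentially algebraic over $\mathcal F_{\mathcal C}$ if and only if $\lambda\in\mathbb Z+(2/\delta)\mathbb Z$. In that case, it is related to $\widehat{\mathcal C}_{\delta,\lambda}$ by an equation of the form (2).*

By (i), no finite formula built from the functions and operations of Section 2.3 represents $\widehat{\mathcal D}_{\delta,\lambda}$ on any interval. Theorem 1 gives the same conclusion for $\widehat{\mathcal C}_{\delta,\lambda}$, so it proves a strong form of the remark in [7] for irrational $\delta$.

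The simplest noninteger reduction in (ii) occurs at $\delta\lambda=2$. There $\mathcal D_{\delta,\lambda}=1-r^2\mathcal C_{\delta,\lambda}$, and hence
$$\widehat{\mathcal D}_{\delta,\lambda}=\widehat{\mathcal C}_{\delta,\lambda}''+\frac{d-1}{z}\,\widehat{\mathcal C}_{\delta,\lambda}' .$$
In contrast, for irrational $\delta$ there is no reduction when $\delta\lambda=1$, or when $\lambda$ is a noninteger rational number.

### 3.3. Rational Exponents

For rational $\delta$ there is always an equation, but its order grows with the numerator of $\delta$. Below, $(X)_n=X(X+1)\cdots(X+n-1)$.

**Theorem 3.** *Let $\delta=2m/n$, with $m<n$ coprime positive integers, and let $\lambda>0$ and $d\ge1$. With $S=-z\,d/dz$, the function $f=z^d\widehat{\mathcal D}_{\delta,\lambda}$ satisfies*
$$z^{2m}\Big(\frac S\delta-\lambda-n+1\Big)_nf=(-1)^{m+n}4^m\Big(\frac S\delta\Big)_n\Big(\frac S2+1\Big)_m\Big(\frac{S+d}2\Big)_mf.\tag{3}$$
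*Moreover,*
$$2m\le\operatorname{ord}\widehat{\mathcal D}_{\delta,\lambda}\le2m+n .$$
*The lower bound is attained if $\lambda$ is an integer, and the upper bound is attained if $\lambda$ is irrational.*

For example, at $\delta=0.73$ every algebraic differential equation for the Dagum density has order at least $146$.

## 4. Conclusion

For irrational $\delta\in(0,2)$, the Fox–Wright functions of [2] cannot be replaced by differentially algebraic functions. Generalized Cauchy densities can replace them, in the sense of Theorem 2, only for countably many $\lambda$. For rational $\delta$, two questions are not settled here: the exact order when $\lambda$ is a noninteger rational number, and the algebraic relations among different densities and their derivatives.

## Appendix A. Proofs

We write $\theta$ for $z\,d/dz$ or $x\,d/dx$. Differential equations can be written with $\theta$ without changing their order. Complex powers are taken on the Riemann surface of the logarithm.

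For $a\ge0$ and $b>0$, put
$$\psi_{a,b}(r)=r^a(1+r^\delta)^{-b},\qquad g(t)=\psi_{a,b}(te^{i\pi/2})-\psi_{a,b}(te^{-i\pi/2}),$$
$$f(z)=f_{a,b,d}(z)=\int_0^\infty k_d(zt)\,g(t)\,\frac{dt}t .$$
By (1), $z^d$ times the density of a model is a nonzero constant multiple of $f_{a,b,d}(cz)$. Here $(a,b)=(\delta\lambda,\lambda)$ for a Dagum model and $(a,b)=(0,\lambda)$ for a Cauchy model. We may therefore work with the functions $f_{a,b,d}(cz)$. Two models with the same $\delta$ and $c$ are contiguous exactly when
$$a-a'\in2\mathbb Z+\delta\mathbb Z,\qquad b-b'\in\mathbb Z,\qquad d-d'\in2\mathbb Z.\tag{4}$$

We use standard properties of $K_{d/2-1}$ [8, Chapter 10]. The kernel $k_d$ is $O(|w|)$ at zero and decays exponentially in closed subsectors of the right half-plane. Its Mellin transform is
$$M(s)=\int_0^\infty k_d(w)w^{s-1}dw=2^{s+d/2-1}\,\Gamma\Big(\frac s2+1\Big)\Gamma\Big(\frac{s+d}2\Big).$$
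We have $k_1(w)=\sqrt{\pi/2}\,we^{-w}$. For $d\ge2$, we have $k_d(w)=C_dw^d\int_1^\infty e^{-wu}(u^2-1)^{(d-3)/2}du$ with $C_d>0$. Hence, for $d\geq 2$ and the functions $\chi$ used below,
$$\int_0^\infty k_d(xu)\chi(u)\frac{du}u=C_dx^d\int_0^\infty e^{-x\tau}\int_0^\tau(\tau^2-u^2)^{(d-3)/2}\chi(u)\,u\,du\,d\tau.\tag{5}$$

Differentiating $\psi_{a,b}$ and integrating by parts gives
$$f_{a,b+1,d}=\frac{b\delta-a-\theta}{b\delta}f,\qquad f_{a+\delta,b+1,d}=\frac{a+\theta}{b\delta}f.\tag{6}$$
The Bessel identities $w^2k_d=(\theta-2)(\theta-d)k_d$ and $k_{d+2}=(d-\theta)k_d$ give
$$f_{a+2,b,d}=-z^{-2}(\theta-2)(\theta-d)f,\qquad f_{a,b,d+2}=(d-\theta)f.\tag{7}$$

### A.1. Auxiliary Results

Let $\mathbb K$ be the field of formal series $\sum c_\gamma x^\gamma$ with real exponents, only finitely many of which exceed any given bound.

Let $\mathcal B$ consist of the analytic functions $h$ on $(0,\infty)$ of at most exponential growth that are given near zero by an absolutely convergent series $\sum h_\gamma t^{\gamma-1}$. The exponents $\gamma$ must be positive, with only finitely many below any bound. Let $\mathcal L$ consist of the germs at $+\infty$ of the functions $x^p\int_0^\infty e^{-xt}h(t)\,dt$, with $p\in\mathbb N$ and $h\in\mathcal B$.

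**Lemma 1.** *The set $\mathcal L$ is an algebra that contains all real powers of $x$ and is stable under $\theta$ and positive dilations. Asymptotic expansion at infinity is an injective homomorphism $\mathcal L\to\mathbb K$ that commutes with $\theta$.*

*Proof.* Each $h\in\mathcal B$ extends holomorphically to a thin sector around any interval $(0,T]$. Hence $(h_1*h_2)(t)=t\int_0^1h_1(tv)h_2(t-tv)\,dv$ is analytic. Termwise integration shows that it lies in $\mathcal B$. The class $\mathcal B$ also contains $t^{\gamma-1}$ for $\gamma>0$, and is stable under dilations and multiplication by $t$. This gives the closure properties.

Watson's lemma gives the expansion $\sum h_\gamma\Gamma(\gamma)x^{p-\gamma}$. It is termwise differentiable and valid in closed subsectors of $|\arg x|<\pi/2$. If it vanishes, then $h=0$ near zero, and so $h=0$. ∎

The function $g$ continues radially from $0<|t|<1$, with polynomial growth, in every direction except the *singular directions*
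$$\alpha=\frac{\pi q}{\delta}-\frac{\sigma\pi}2,\qquad q\text{ odd},\quad\sigma=\pm1.\tag{8}$$
Since $\delta<2$, zero is not singular, and distinct pairs $(q,\sigma)$ give distinct real numbers $\alpha$. For nonsingular $\alpha$, define
$$f_\alpha(z)=\int_0^{\infty e^{i\alpha}}k_d(zt)\,g(t)\,\frac{dt}t,\qquad|\arg z+\alpha|<\frac\pi2 .$$
Thus $f_0=f$.

**Lemma 2.** *(i) For nonsingular $\alpha$, the function $x\mapsto f_\alpha(xe^{-i\alpha})$ lies in $\mathcal L$. The expansion of $f_\alpha$ does not depend on $\alpha$, and equals*
$$\tilde f(z)=\sum_{j\ge0}A_jz^{-s_j},\qquad s_j=a+j\delta,\qquad A_j=2i\binom{-b}{j}\sin\Big(\frac{\pi s_j}2\Big)M(s_j).$$

*(ii) There is an analytic function $E$ on $(0,\infty)$, depending only on $\delta,a,b,d$, such that for $\alpha$ as in (8) and small $\eta>0$,*
$$f_{\alpha-\eta}(xe^{-i\alpha})-f_{\alpha+\eta}(xe^{-i\alpha})=\sigma e^{i\pi qa/\delta}E(x).$$

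*(iii) We have $e^xE(x)\in\mathcal L$, and $E$ has the expansion*
$$\tilde E(x)=e^{-x}x^{\kappa}(e_0+e_1x^{-1}+e_2x^{-2}+\cdots),\qquad\kappa=b+\frac{d-1}2,\quad e_0\ne0 .$$
*For large $s$, its Mellin transform is*
$$G(s)=-\frac{2\pi i}{\delta\,\Gamma(b)}\,M(s)\,\frac{\Gamma(b+(s-a)/\delta)}{\Gamma(1+(s-a)/\delta)}.\tag{9}$$

*Proof.* (i) Apply (5) to $\chi(u)=g(ue^{i\alpha})$. The inner integral equals $\tau^{d-1}\int_0^1(1-v^2)^{(d-3)/2}\chi(\tau v)\,v\,dv$, which lies in $\mathcal B$. For $d=1$, the integral is already $x$ times a Laplace transform. The expansion follows termwise from the binomial series of $g$.

(ii) Put $t=e^{i\alpha}u$. Only one of the two terms of $g$ is singular in direction $\alpha$, and it equals $\sigma e^{i\pi qa/\delta}u^a(1-u^\delta)^{-b}$. The other contributes nothing, by Cauchy's theorem. Hence (ii) holds with
$$E(x)=\int_{\mathcal H}k_d(xu)\,u^{a-1}(1-u^\delta)^{-b}\,du,$$
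where $\mathcal H$ runs from $\infty e^{i\eta}$ to $0$ and then to $\infty e^{-i\eta}$.

(iii) If $b=1$, then $E=-2\pi ik_d/\delta$, and the claims follow from the formulas for $k_d$. If $b<1$, collapsing $\mathcal H$ onto the cut gives
$$E(x)=-2i\sin(\pi b)\int_1^\infty k_d(xu)\,u^{a-1}(u^\delta-1)^{-b}\,du .$$
Fubini's theorem and the beta integral give (9). For $d\geq2$, use (5) with $\tau=1+t$ and $u=1+tv$. This shows that $e^xE(x)$ is a nonzero constant times $x^d$ times the Laplace transform of $t^{(d-1)/2-b}H(t)$. Here $H$ is analytic and positive on $[0,\infty)$, with polynomial growth. For $d=1$ the same description is immediate. The expansion follows from Lemma 1.

Finally, the first identity in (6) also holds for $f_\alpha$, and therefore for $E$. The operator $(b\delta-a-\theta)/(b\delta)$ raises $\kappa$ by one and keeps $e_0\neq0$. It multiplies the Mellin transform by $(b+(s-a)/\delta)/b$. Induction now covers all $b>1$. ∎

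Now consider functions $F_\nu(z)=f_\nu(c_\nu z)$, each with its own parameters, and with expansions $\tilde F_\nu$. Let $P\in\mathbb C[z][y_{\nu j}]$ vanish at $y_{\nu j}=\theta^jF_\nu$. Define $p_{\nu j}(z)\in\mathbb K$ as the value of $\partial P/\partial y_{\nu j}$ at the series $\theta^j\tilde F_\nu$.

Suppose that $P\neq0$ has least total degree in the $y$'s among such polynomials in the same variables. Then
$$p_{\nu j}\ne0\quad\text{whenever $P$ depends on }y_{\nu j}.\tag{10}$$
Otherwise, by Lemma 1, $\partial P/\partial y_{\nu j}$ would be a relation of smaller degree.

**Lemma 3.** *Let $\alpha$ be singular for at least one $f_\nu$. Among those $\nu$ for which it is singular, let $I$ be the set with the smallest scale $c$, and let $(q_\nu,\sigma_\nu)$ be as in (8). Then, as formal series,*
$$\sum_{\nu\in I}\sigma_\nu e^{i\pi q_\nu a_\nu/\delta_\nu}\sum_jp_{\nu j}(xe^{-i\alpha})\,\theta^j\big[\tilde E_\nu(cx)\big]=0 .$$

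*Proof.* The series $\tilde F_\nu$ satisfy $P=0$. By Lemmas 1 and 2(i), so do the functions $f_{\nu,\alpha-\eta}(c_\nu z)$, first on their central ray and then on their half-plane. The same holds for $\alpha+\eta$.

Subtract these two equations on the ray $z=xe^{-i\alpha}$ and apply Taylor's formula. All the functions involved have polynomial growth. Their differences are given by Lemma 2(ii), and vanish when $\alpha$ is not singular for $f_\nu$. The nonlinear terms, and the linear terms with $\nu\notin I$, are $O(e^{-c'x})$ for some $c'>c$. Multiplying by $e^{cx}$ and taking asymptotic expansions gives the result. ∎

**Lemma 4.** *Let $\delta=2m/n$, $S=-\theta$ and $J=(S-a)/\delta$. Then*
$$z^{2m}(J-n+1)_nf=(-1)^{m+n}4^m(J+b)_n\Big(\frac S2+1\Big)_m\Big(\frac{S+d}2\Big)_mf .$$

*Proof.* Since $s_{j+n}=s_j+2m$, Lemma 2(i) gives
$$(j+1)_nA_{j+n}=(-1)^{m+n}4^m(b+j)_n\Big(\frac{s_j}2+1\Big)_m\Big(\frac{s_j+d}2\Big)_mA_j.\tag{11}$$
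On $z^{-s_j}$, the operators $S$ and $J$ act as $s_j$ and $j$. Also, $(j-n+1)_n=0$ for $0\le j<n$. So $\tilde f$ satisfies the equation, and by Lemma 1 so does $f$. ∎

### A.2. Proof of Theorem 1

Suppose that two models are contiguous. Formulas (6) and (7) realize the four translations
$$(0,1,0),\quad(\delta,1,0),\quad(2,0,0),\quad(0,0,2)$$
of $(a,b,d)$ by nonzero linear differential operators. By (4), the two parameter triples differ by an integer combination of these translations. Both can therefore be moved to a common triple, which proves (2).

Conversely, suppose that no two models are contiguous, but that a relation $P\neq0$ exists. Choose $P$ of least degree, and discard the functions that do not occur in it. Let $\delta$ be the largest remaining exponent. Among the functions with this exponent, let $I$ index those of smallest scale. After a dilation, this scale is $1$.

**Step 1: removing the other exponents.** We claim that there is an integer $R\ge1$ with the following property. For $\epsilon,\sigma\in\{-1,1\}$ and all large $\ell$, the direction (8) with $q=\epsilon+2R\ell$ is not singular for any $f_\nu$ with $\delta_\nu<\delta$.

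A coincidence of directions means that
$$q/\delta-q'/\delta_\nu\in\{-1,0,1\}$$
for some odd $q'$. If $\delta_\nu/\delta$ is irrational, each of the three values is attained by at most one pair $(q,q')$. If $\delta_\nu/\delta=u/v$ in lowest terms, then $v\ge2$. Because $\delta$ is irrational, only the value $0$ is then possible, and it forces $v\mid q$. Taking $R$ to be the product of these denominators $v$ proves the claim.

**Step 2: separating the phases.** Write $p_{\nu j}=\sum_\gamma p_{\nu j\gamma}z^\gamma$ and $Q_{\nu\gamma}(X)=\sum_jp_{\nu j\gamma}X^j$. For the directions of Step 1, Lemma 3 becomes
$$\sum_{\nu\in I}\sum_\gamma e^{i\pi q(a_\nu-\gamma)/\delta}\,e^{i\pi\sigma\gamma/2}\,x^\gamma Q_{\nu\gamma}(\theta)\tilde E_\nu(x)=0.\tag{12}$$
Only finitely many pairs $(\nu,\gamma)$ contribute to the coefficient of a given $e^{-x}x^\rho$, and they all satisfy $\gamma+\kappa_\nu\equiv\rho\pmod{\mathbb Z}$.

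As a function of $\ell$, each contribution is a geometric sequence with ratio $e^{2\pi iR(a_\nu-\gamma)/\delta}$. Geometric sequences with distinct ratios are linearly independent. Hence (12) remains true when the sum is restricted to the pairs for which

- $\gamma+\kappa_\nu$ lies in a prescribed class modulo $\mathbb Z$, and
- $a_\nu-\gamma$ lies in a prescribed class modulo $(\delta/R)\mathbb Z$.

Since $\mathbb Z\cap(\delta/R)\mathbb Z=\{0\}$, these conditions allow at most one $\gamma$ for each $\nu$.

By (10), some $Q_{\nu\gamma}$ with $\nu\in I$ is nonzero. Choose the two classes containing that pair, and cancel the common geometric factor. We obtain a nonempty set $I'\subset I$, numbers $\gamma_\nu$ and nonzero polynomials $Q_\nu$ such that, for all four choices of $(\epsilon,\sigma)$,
$$\sum_{\nu\in I'}\omega_\nu(\epsilon,\sigma)\,x^{\gamma_\nu}Q_\nu(\theta)\tilde E_\nu=0,\qquad\omega_\nu(\epsilon,\sigma)=e^{i\pi\epsilon(a_\nu-\gamma_\nu)/\delta+i\pi\sigma\gamma_\nu/2}.\tag{13}$$
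Moreover,
$$\gamma_\nu+b_\nu+d_\nu/2\quad\text{modulo $\mathbb Z$ does not depend on }\nu\in I'.\tag{14}$$

**Step 3: passing to Mellin transforms.** By Lemmas 1 and 2(iii), (13) holds with $E_\nu$ in place of $\tilde E_\nu$. It holds first for large $x$, and then for all $x>0$ by analyticity. Taking Mellin transforms for large $s$ and continuing meromorphically gives
$$\sum_{\nu\in I'}\omega_\nu(\epsilon,\sigma)\,Q_\nu(-s-\gamma_\nu)\,G_\nu(s+\gamma_\nu)=0,\qquad s\in\mathbb C.\tag{15}$$

Choose $\mu\in I'$, with $d_\mu$ even if this is possible. Let $s_0=-\gamma_\mu-2h$, where $h$ is a large integer. The zeros and poles of the last Gamma quotient in (9) lie in progressions of step $\delta$. Each of these meets a progression of step $2$ at most once. So, for large $h$, all these quotients and all the polynomials in (15) are finite and nonzero at $s_0$.

The poles at $s_0$ therefore come from the factors $M$ alone:

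- If $d_\nu$ is even, the $\nu$th term has a double pole when $\gamma_\nu-\gamma_\mu\in2\mathbb Z$, and is regular otherwise.
- If $d_\nu$ is odd, it has a simple pole when $\gamma_\nu-\gamma_\mu\in\mathbb Z$, and is regular otherwise.

Let $I''\ni\mu$ index the terms whose pole at $s_0$ has the highest order. For $\nu\in I''$, we have $d_\nu\equiv d_\mu\pmod2$ and $\gamma_\nu-\gamma_\mu\in\mathbb Z$. Then (14) gives $b_\nu-b_\mu\in\mathbb Z$. Since no two models are contiguous, $I''$ contains at most one Dagum model and at most one Cauchy model.

**Step 4: comparing the last two models.** The leading Laurent coefficient of (15) is
$$\sum_{\nu\in I''}\omega_\nu(\epsilon,\sigma)\,r_\nu=0,$$
where the $r_\nu$ are nonzero and independent of $(\epsilon,\sigma)$. Hence $I''=\{\mu,\nu\}$ has exactly two elements, and $\omega_\mu/\omega_\nu$ does not depend on $(\epsilon,\sigma)$.

Changing the sign of $\sigma$ gives $\gamma_\mu-\gamma_\nu\in2\mathbb Z$. Changing the sign of $\epsilon$ gives $(a_\mu-\gamma_\mu)-(a_\nu-\gamma_\nu)\in\delta\mathbb Z$. Thus $a_\mu-a_\nu\in2\mathbb Z+\delta\mathbb Z$. By (4), the two models are contiguous, a contradiction. ∎

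### A.3. Proof of Theorem 2

Part (i) is Theorem 1 with $N=1$. If $\lambda\in\mathbb Z+(2/\delta)\mathbb Z$, then the Dagum and Cauchy models with the same parameters are contiguous, and (2) applies.

Conversely, suppose that $\widehat{\mathcal D}_{\delta,\lambda}$ is differentially algebraic over $\mathcal F_{\mathcal C}$. Only finitely many Cauchy densities occur in its equation. Those with rational exponents are differentially algebraic by Lemma 4, so transitivity allows us to discard them. By (2) and transitivity, we may keep just one of the others from each contiguity class.

The remaining densities and $\widehat{\mathcal D}_{\delta,\lambda}$ are differentially dependent. By Theorem 1, the Dagum model is contiguous to one of the Cauchy models. Hence $\lambda\in\mathbb Z+(2/\delta)\mathbb Z$. ∎

### A.4. Proof of Theorem 3

Equation (3) is Lemma 4 with $(a,b)=(\delta\lambda,\lambda)$. It gives the upper bound. Put $r=\operatorname{ord}f=\operatorname{ord}\widehat{\mathcal D}_{\delta,\lambda}$.

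**The lower bound.** Take a relation $P$ in $y_0,\dots,y_r$ of least degree. For every singular $\alpha$, Lemma 3 gives
$$\sum_{j=0}^rp_j(xe^{-i\alpha})\,\theta^j\tilde E(x)=0,\tag{16}$$
and the $p_j$ are not all zero by (10).

Let $\rho$ be the largest exponent occurring in the series $z^jp_j(z)$, and let $\beta_j$ be the coefficient of $z^\rho$ in $z^jp_j(z)$. Since $\theta^j\tilde E=(-x)^j(1+O(1/x))\tilde E$, the leading term of (16) gives $\sum_j\beta_j(-e^{i\alpha})^j=0$.

As $q$ varies, $e^{2i\alpha}=-e^{i\pi qn/m}$ takes $m$ values. Changing $\sigma$ changes the sign of $e^{i\alpha}$. The nonzero polynomial $\sum_j\beta_jX^j$ therefore has at least $2m$ distinct roots, so $r\ge2m$.

**Integer $\lambda$.** For $\lambda=1$, the factor $(j+1)_n$ cancels in (11). By Lemma 1,
$$f-(-1)^{m+n}4^mz^{-2m}\Big(\frac S2+1\Big)_m\Big(\frac{S+d}2\Big)_mf=\sum_{j<n}A_jz^{-s_j}.$$
The right side is algebraic, so $r\le2m$. By the second identity in (6), the functions for $\lambda=2,3,\dots$ lie in the differential field generated by this $f$. They too have $r\le2m$.

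**Irrational $\lambda$.** Put $\xi=z^{2m}$ and $\theta_\xi=\xi\,d/d\xi$. Equation (3) has the form
$$\prod_{k=1}^{2m+n}(\theta_\xi-u_k)f=C\xi\prod_{l=1}^n(\theta_\xi-v_l)f,$$
with $C\ne0$, rational $u_k$ and irrational $v_l$. Let $\mathsf G$ be its differential Galois group over $\mathbb C(\xi)$, with Lie algebra $\mathfrak g$. It acts on the space $V$ of formal solutions at infinity. We use three known facts.

- **(a)** Since no $u_k-v_l$ is an integer, the equation is irreducible, so $V$ is an irreducible $\mathsf G$-module [4, Section 3.2].
- **(b)** The only other singular point, $\xi=0$, is regular. By Ramis' density theorem, $\mathsf G$ is therefore generated as an algebraic group by the formal monodromy $T$, the exponential torus and the Stokes matrices at infinity [9; 15, Chapter 8]. The torus is connected and the Stokes matrices are unipotent. Hence $\mathsf G$ is generated by its identity component and $T$.
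- **(c)** By the Galois correspondence [15, Chapter 1], the differential field generated by $v\in V$ has transcendence degree $\dim\mathsf Gv=\dim\mathfrak gv$ over $\mathbb C(\xi)$. With Lemma 1, this gives $r=\dim\mathfrak g\tilde f$.

We have $V=V_0\oplus V_1$, where the two summands are as follows. The space $V_0$ is spanned by the $n$ subseries of $\tilde f$ in which $j$ is fixed modulo $n$. They solve (3) by (11), and they are nonzero because each $s_j$ is irrational. The space $V_1$ is spanned by the series $\tilde E(e^{i\alpha}z)$, for the $2m$ values of $e^{i\alpha}$. They solve (3) by Lemma 3.

The formal monodromy $T$ preserves $V_0$ and $V_1$. Its power $T^{4mn}$ substitutes $ze^{4\pi in}$ for $z$. With $\zeta=e^{4\pi i\lambda}$, it acts as $\zeta^{-2m}$ on $V_0$ and as $\zeta^n$ on $V_1$. Since $\zeta$ is not a root of unity, $\mathsf G$ contains the whole torus $\{(t^{-2m},t^n):t\in\mathbb C^*\}$. Its adjoint action gives a decomposition
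$$\mathfrak g=\mathfrak g_-\oplus\mathfrak g_0\oplus\mathfrak g_+ .$$
Here $\mathfrak g_0$ preserves both summands, $\mathfrak g_+$ maps $V_0$ to $V_1$ and kills $V_1$, and $\mathfrak g_-$ maps $V_1$ to $V_0$ and kills $V_0$.

Choose a relation $P$ in $y_0,\dots,y_r$ of least degree with coefficients in $\mathbb C[\xi]$. This is possible because $z$ is algebraic over $\mathbb C(\xi)$. As in (10), the operator $\Lambda=\sum_{j\le r}p_j\theta^j$ is nonzero, so its kernel in $V$ has dimension at most $r$.

Every element of the orbit $\mathsf G\tilde f$ satisfies $P=0$. Differentiating at the identity shows that $\Lambda$ kills $\mathfrak g\tilde f$. By (c), the kernel is exactly $\mathfrak g\tilde f$. By (16), it contains $V_1$. Since $\tilde f\in V_0$, it follows that $\mathfrak g_+\tilde f=V_1$.

For $X\in\mathfrak g_-$ and $Y\in\mathfrak g_+$, we have $[X,Y]\tilde f=XY\tilde f$. Consequently,
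$$W:=V_1+\mathfrak g_-V_1\subset\mathfrak g\tilde f .$$
The grading shows that $W$ is stable under $\mathfrak g$. It is also stable under $T$, because $T$ preserves $V_1$ and normalizes $\mathfrak g_-$. By (b) and (a), $W=V$. Therefore $r=\dim V=2m+n$. ∎
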